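# The Price of Line Search in Variance-Reduced Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many sample gradients the SPIDER estimator needs when step lengths are chosen by Armijo backtracking on an exact merit function, as in the AVR-SS(QC)QP method of Tiwari and Ansary. With steps prescribed from the smoothness constant $L$, SPIDER finds an $\varepsilon$-stationary point of a sum of $N$ functions with $O(N+\sqrt N K)$ sample gradients, where $K=L\Delta/\varepsilon^2$ and $\Delta$ is the initial gap. We show that a line search able to accept long steps changes the exponent of $N$. The usual SPIDER parameters cost $\Theta(N^{3/4}K)$. The best rule that fixes the batch size before the line search costs $\Theta(N^{2/3}K)$, however it adapts to the past. The best rule that chooses among $\ell$ batch sizes after the line search costs $\Theta(N^{(\ell+1)/(2\ell+1)}K)$. Batches proportional to the observed merit decrease restore the exponent $1/2$ without knowledge of any Lipschitz constant. The upper bounds allow nonlinear equality and inequality constraints and assume no accuracy condition on the estimator.

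## 1 Introduction

Recursive variance reduction and line search address two different costs of large-scale optimization. The first avoids most full gradient evaluations, and the second avoids the need to know a Lipschitz constant. They interact, because the error of a recursive estimator grows with the length of each step, while a line search takes the longest trial step that it can accept.

For prescribed step lengths, the complexity of variance reduction is well understood. Write $K=L\Delta/\varepsilon^2$. SVRG needs $O(N+N^{2/3}K)$ sample gradients on nonconvex finite sums [1, 14]. The recursion introduced in SARAH [13] lowers this to $O(N+\sqrt NK)$ in SPIDER, SpiderBoost and PAGE [9, 17, 12]. AdaSpider [11] keeps this dependence on $N$ and $\varepsilon$, up to logarithms, without knowing $L$. It uses AdaGrad-type steps. Variance reduction was brought into equality-constrained SQP in [2].

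Less is known about the combination with a line search. Cartis and Scheinberg [6] analyze Armijo tests with exact function values, assuming that each gradient estimate is accurate with a fixed conditional probability. A recursive estimator need not have this property, since it retains its past errors. Dubois-Taine et al. [8] show that a sampled line search can prevent SVRG from converging.

The AVR-SS(QC)QP method of Tiwari and Ansary [15] combines SPIDER, a predetermined batch schedule, and backtracking on an exactly evaluated $\ell_1$ merit function. Its convergence theorem assumes a relative accuracy condition on the estimator at every late iteration. A sequel [16] bounds the number of outer iterations under step-length and error conditions, and notes that this is not a bound on sample gradients.

This leads to the question studied here: *does SPIDER keep its $\sqrt N$ complexity when a line search chooses the steps, and which batch rules allow it to do so?*

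The answer depends on the ratio $\kappa$ between the longest step size that the search can try and $1/L$. The table gives the worst-case expected number of sample gradients divided by $K$. Each entry is tight up to a constant factor when $\kappa$ and $K/(\sqrt N\log N)$ exceed suitable constants.

| Batch rule | General $\kappa$ | $\kappa\ge\sqrt N$ |
|---|---|---|
| Batch size and refresh period $\lceil\sqrt N\rceil$ | $\sqrt N\min\{\kappa,N^{1/4}\}$ | $N^{3/4}$ |
| Best rule that decides before the search | $\sqrt N\min\{\kappa^{1/2},N^{1/6}\}$ | $N^{2/3}$ |
| Best rule that picks one of $\ell$ sizes after the search | $\sqrt N\min\{\kappa^{1/(2\ell)},N^{1/(4\ell+2)}\}$ | $N^{(\ell+1)/(2\ell+1)}$ |
| Best unrestricted rule | $\sqrt N$ | $N^{1/2}$ |

The main contributions are the following.

- We prove that long steps remove the advantage of SPIDER over the SVRG bound, unless the batch size reacts to the current step. The lower bound covers the schedule of [15], the random refreshes of PAGE, and every rule computed from earlier gradients and steps.
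- We determine the value of each additional batch size. For $\kappa\ge\sqrt N$, order $\log N$ sizes are necessary and sufficient for complexity $O(\sqrt NK)$.
- We show that batches proportional to the squared step length, as used in cubic regularization [18], also cost $\Omega(N^{2/3}K)$.
- We give a rule, linear in the merit decrease, that attains the exponent $1/2$. Its $\sqrt N$ term involves only the smoothness constant of the objective, and not the curvature of the constraints.

Two points delimit these results. As in the oracle counts of [15], we count sample gradients and do not count merit values, each of which takes $N$ sample function values. Also, the lower bounds concern the family of methods defined in Section 2.2. They use constant model matrices, which satisfy the spectral assumption of [15], and make no claim about a particular quasi-Newton update.

Section 2 states the problem and the family of methods. Section 3 describes the batch rules, and Section 4 bounds their cost. Section 5 constructs worst-case problems and proves the matching lower bounds. Section 6 concludes.

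## 2 Preliminaries

For $N\ge2$, consider
$$
\min_{x\in\mathbb R^n}\ F(x)=\frac1N\sum_{r=1}^NF_r(x)\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
$$
with $m\ge0$ equalities and $p\ge0$ inequalities. For a fixed penalty $\rho>0$, the merit function is
$$
\Phi=F+\rho V,\qquad V(x)=\|h(x)\|_1+\|c(x)^+\|_1 .
$$
We write $J_h,J_c$ for the Jacobians and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Local model and line search

Let $g^k$ estimate $\nabla F(x^k)$, with error $e^k=g^k-\nabla F(x^k)$. Let $B^k$ be symmetric with $B^k\succeq\omega I$, where $\omega>0$. The direction $d^k$ solves Fletcher's elastic form [10] of the SQP subproblem,
$$
\min_d\ (g^k)^\top d+\tfrac12d^\top B^kd+\rho V_k(d),\qquad V_k(d)=\|h+J_hd\|_1+\|(c+J_cd)^+\|_1, \tag{2.1}
$$
with constraint data evaluated at $x^k$. It equals the SQP direction of [15] whenever that subproblem is feasible with multipliers bounded by $\rho$.

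The optimality conditions of (2.1) give $\nu^k=(\lambda^k,\mu^k)$ with $|\lambda_i^k|\le\rho$ and $0\le\mu_j^k\le\rho$ such that
$$
g^k+B^kd^k+J_h^\top\lambda^k+J_c^\top\mu^k=0,\qquad
\rho V_k(d^k)=(\lambda^k)^\top(h+J_hd^k)+(\mu^k)^\top(c+J_cd^k).
$$
Put $Z_k=\rho V(x^k)-(\lambda^k)^\top h-(\mu^k)^\top c\ge0$. The predicted decrease is then
$$
P_k:=\rho V(x^k)-\rho V_k(d^k)-(g^k)^\top d^k=(d^k)^\top B^kd^k+Z_k. \tag{2.2}
$$
Given $\sigma,\beta\in(0,1)$, the line search tries $\alpha=1,\beta,\beta^2,\dots$ in the test
$$
\Phi(x^k+\alpha d^k)\le\Phi(x^k)-\sigma\alpha P_k. \tag{2.3}
$$
When $p=0$ and $V_k(d^k)=0$, this is exactly the test of [15]. In general, $-P_k$ takes the place of the estimated directional derivative used there. We write
$$
s^k=x^{k+1}-x^k,\qquad \delta_k=\Phi(x^k)-\Phi(x^{k+1}).
$$

Stationarity is measured by
$$
\chi_k=\big(\|\nabla F(x^k)+J_h^\top\lambda^k+J_c^\top\mu^k\|^2+\omega Z_k\big)^{1/2}.
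$$
Let $\widehat\chi_k$ be the same quantity with $g^k$ in place of $\nabla F(x^k)$. Then
$$
\widehat\chi_k^2=\|B^kd^k\|^2+\omega Z_k,\qquad|\chi_k-\widehat\chi_k|\le\|e^k\|. \tag{2.4}
$$

Without constraints, $\chi_k=\|\nabla F(x^k)\|$. With constraints, $\chi_k$ measures stationarity of $\Phi$, and it controls the KKT residual when the penalty is large enough. Indeed, if $\|\nu^k\|_\infty\le\rho/2$, then
$$
Z_k\ge\tfrac\rho2V(x^k)+(\mu^k)^\top(-c)^+\ge\|\mu^k\odot c\|_1 .
$$
In that case $\chi_k\le\varepsilon\le\omega\min\{1,\rho/2\}$ bounds the stationarity, feasibility and complementarity residuals by $\varepsilon$.

### 2.2 Line-search SPIDER methods

The test (2.3) may reject every step. For example, take no constraints, $F_1=\frac34x^2$, $F_2=0$, $x^0=B^0=1$ and $\sigma\le\frac12$. Then $x^1=\frac14$. If the batch is $\{1\}$, the recursion (2.5) below gives $g^1=-\frac38$, so $d^1$ points uphill for every $B^1>0$. While the iterate stays fixed, the recursion returns the same estimator. We therefore let a failed search trigger a refresh, a recovery also allowed in [16].

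**Definition 2.1.** A *line-search SPIDER method* starts from $g^0=\nabla F(x^0)$. At iteration $k$ it either takes the first trial step satisfying (2.3) or makes the null step $s^k=0$. It then either *refreshes*, setting $g^{k+1}=\nabla F(x^{k+1})$, or *updates*,
$$
g^{k+1}=g^k+\frac1{b_{k+1}}\sum_{r\in\mathcal B_{k+1}}\big(\nabla F_r(x^{k+1})-\nabla F_r(x^k)\big),\qquad 1\le b_{k+1}=|\mathcal B_{k+1}|\le N. \tag{2.5}
$$
A null step is always followed by a refresh. All choices may be randomized and may depend on the problem constants and on everything observed so far.

A full gradient costs $N$ sample gradients, and an update costs $2b_{k+1}$. Let $S$ be the cost incurred until the first iterate with $\chi_k\le\varepsilon$ is reached. An *epoch* consists of the iterations from one full gradient up to the next.

The method is *predictable* if $b_{k+1}$ is fixed before any trial value of iteration $k$ is seen. The decision to refresh instead may still be made afterwards. The method *uses $\ell$ sizes* if every $b_{k+1}$ belongs to a set of at most $\ell$ integers that depends only on the problem constants.

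## 3 Batch rules for line-search stochastic SQP

Both methods in this section use the following stopping test before the line search. If $\widehat\chi_k\le\varepsilon/2$, make a null step and refresh. If the exact gradient shows that $\chi_k\le\varepsilon$, stop and return $(x^k,\nu^k)$.

### 3.1 Periodic refreshes

The *periodic method* uses a constant batch size $b$ and ends each epoch after $q$ iterations, or earlier at a null step. It abandons a search only when no trial step $\alpha\ge\alpha_{\min}$ is accepted. Here $0\le\alpha_{\min}\le\beta(1-\sigma)\omega/L$, with $L$ as in Assumption 4.1 below. This is the sampling scheme of [15] with a constant batch and with idle iterations removed.

### 3.2 Batches driven by the merit decrease

In the second method, each epoch has a target decrease $\Theta$. A step that achieves a fraction of the target requests the same fraction of $N$ samples. A map $\mathfrak b:(0,N)\to\{1,\dots,N\}$ converts the request into a batch size. The target is doubled or halved in the way that the step parameter is adjusted in probabilistic line-search and trust-region methods [6, 3].

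**Algorithm 1.** *Input:* $x^0$, $\varepsilon$, an integer $q\ge1$, and the map $\mathfrak b$.

Perform one iteration with the exact gradient, the stopping test and unrestricted backtracking. Set $\Theta=\Theta_0:=\delta_0$. Then repeat the following epoch.

1. Refresh, unless the stopping test has just done so.
2. Solve (2.1) and apply the stopping test. If it makes a null step without stopping, the epoch *fails*.
3. Backtrack over the trial steps with $\sigma\alpha P_k\ge\Theta/q$. If none satisfies (2.3), make a null step, and the epoch *fails*.
4. Take the accepted step. If $\Phi$ has decreased by at least $\Theta$ during this epoch, the epoch *succeeds*.
5. Otherwise update by (2.5) with $b_{k+1}=\mathfrak b(N\delta_k/\Theta)$, and go to Step 2.

A success ends the epoch and doubles $\Theta$. A failure ends the epoch and halves $\Theta$.

Every search in Step 3 is finite, and every accepted step has $\delta_k\ge\Theta/q$. An epoch therefore contains at most $q-1$ updates, and their requests sum to less than $N$.

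We consider two choices of $q$ and $\mathfrak b$.

- **Proportional rule:** $q=N$ and $\mathfrak b(t)=\lceil t\rceil$.
- **Rule with $\ell$ sizes:** for $1\le w\le N^{1/(4\ell+2)}$, take $q=\lceil\sqrt N/w\rceil$ and $\mathfrak b(t)=\lceil\sqrt Nw^{2j-1}\rceil$. Here $j$ is the least index in $\{1,\dots,\ell\}$ with $t\le\sqrt Nw^{2j+1}$, and $j=\ell$ if there is none.

## 4 Convergence Analysis

The analysis first bounds the length of a step by its merit decrease. This controls the estimator until an epoch reaches its target, and it then remains to count epochs. The following assumptions hold throughout.

**Assumption 4.1 (Smoothness and initial gap).** The gradients of $F_r$, $h_i$ and $c_j$ are Lipschitz on $\mathbb R^n$ with constants $L_F>0$, $M_h$ and $M_c$. Moreover,
$$
L\ge\max\{\omega,\ L_F+\rho(mM_h+pM_c)\},\qquad \Phi(x^0)-\inf\Phi\le\Delta .
$$

**Assumption 4.2 (Sampling).** Given the past, including $s^k$ and $b_{k+1}$, the batch $\mathcal B_{k+1}$ is uniform, with or without replacement.

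**Assumption 4.3 (Model matrices).** The matrices $B^k$ may depend on the past, including $g^k$, and satisfy $\omega I\preceq B^k\preceq\Lambda\omega I$.

Define
$$
\kappa=\frac L\omega,\qquad K=\frac{L\Delta}{\varepsilon^2},\qquad w_\ell=\min\{\kappa^{1/(2\ell)},N^{1/(4\ell+2)}\}.
$$
The letter $C$ denotes positive constants that depend only on $\sigma,\beta,\Lambda$. In particular, they do not depend on $\ell$. Set
$$
\theta=\frac{1-\sigma}{4\sqrt\Lambda},\qquad\xi_0=\frac{\sigma\beta(1-\sigma)}{4\Lambda},
$$
and fix $\xi\in(0,\xi_0]$, depending only on $\sigma,\beta,\Lambda$, such that
$$
4\Lambda\xi^2/\sigma^2+\xi/\sigma\le\theta^2/4. \tag{4.1}
$$
The upper bounds below include the cost of certifying $\chi_k\le\varepsilon$ by the stopping test.

### 4.1 Merit Decrease and Estimator Error

**Lemma 4.1 (One iteration).** *Suppose $\widehat\chi_k>\varepsilon/2$. Every step satisfying (2.3) obeys*
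$$
\|s^k\|^2\le\min\Big\{\frac{4\Lambda\delta_k^2}{\sigma^2\varepsilon^2},\ \frac{\delta_k}{\sigma\omega}\Big\}. \tag{4.2}
$$
*If also $\|e^k\|\le\theta\varepsilon$, then a first acceptable trial step $\alpha_k$ exists, and*
$$
\alpha_k\ge\beta(1-\sigma)/\kappa,\qquad\sigma\alpha_kP_k\ge\xi_0\varepsilon^2/L .
$$
*If instead $\widehat\chi_k\le\varepsilon/2$ and $\|e^k\|\le\theta\varepsilon$, the stopping test ends the run.*

*Proof.* By (2.2) and (2.4), $\omega\|d^k\|^2\le P_k$ and $\widehat\chi_k^2\le\Lambda\omega P_k$. Hence $\widehat\chi_k\|d^k\|\le\sqrt\Lambda P_k$. For $\widehat\chi_k>\varepsilon/2$ this gives $\varepsilon\|d^k\|\le2\sqrt\Lambda P_k$. Both parts of (4.2) now follow from $\delta_k\ge\sigma\alpha P_k$ and $\alpha\le1$.

Smoothness and the convexity of $V_k$ give, for $0<\alpha\le1$,
$$
\Phi(x^k+\alpha d^k)-\Phi(x^k)\le-\alpha P_k+\alpha\|e^k\|\|d^k\|+\tfrac L2\alpha^2\|d^k\|^2 .
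$$
If $\|e^k\|\le\theta\varepsilon$, the right side is at most $-\alpha P_k\big(1-\frac{1-\sigma}2-\frac{\kappa\alpha}2\big)$. Thus every $\alpha\le(1-\sigma)/\kappa$ satisfies (2.3), which proves the bound on $\alpha_k$. The bound on $\sigma\alpha_kP_k$ follows from $P_k\ge\varepsilon^2/(4\Lambda\omega)$.

The last statement follows from (2.4) and $\theta\le\frac14$. ∎

Given a number $\Theta>0$ known at the start of an epoch, call an update *early* if the decrease of $\Phi$ in the epoch, including the current step, is less than $\Theta$. Thus $\sum\delta_k<\Theta$ over the early updates. In Algorithm 1, every update is early for the current target.

**Lemma 4.2 (Error within an epoch).** *Suppose that, on every sample path, the early updates of an epoch satisfy*
$$
L_F^2\sum\frac{\|s^k\|^2}{b_{k+1}}\le\frac{\theta^2\varepsilon^2}4. \tag{4.3}
$$
*Then, with conditional probability at least $3/4$, we have $\|e^k\|\le\theta\varepsilon$ at every iteration of the epoch at which the decrease so far is less than $\Theta$.*

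*Proof.* The error is zero at the start of the epoch. The early updates form an initial segment of the updates, and whether an update is early is known before its batch is drawn. As in [9], each increment $e^{k+1}-e^k$ has conditional mean zero and conditional second moment at most $L_F^2\|s^k\|^2/b_{k+1}$. The early increments therefore sum to a martingale with second moment at most $\theta^2\varepsilon^2/4$. Doob's maximal inequality gives the claim. ∎

### 4.2 Complexity with Periodic Refreshes

**Theorem 4.1 (Periodic method).** *Let $qb\le4N$ and $M=\min\{q,\max\{\sqrt b,b/\kappa\}\}$. The periodic method satisfies*
$$
\mathbb ES\le C\,(N+NK/M).
$$
*For $b=\lceil\sqrt Nw_1\rceil$ and $q=\lceil\sqrt N/w_1\rceil$, this gives*
$$
\boxed{\mathbb ES\le C\big(N+\min\{\sqrt{\kappa N},N^{2/3}\}\,K\big).}
$$

*Proof.* For the analysis, put $\Theta=\xi M\varepsilon^2/L$. By (4.2), the left side of (4.3) is at most
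$$
\min\Big\{\frac{4\Lambda\xi^2M^2}{\sigma^2b},\ \frac{\xi\kappa M}{\sigma b}\Big\}\varepsilon^2 .
$$
Either $M\le\sqrt b$ or $M\le b/\kappa$, so (4.1) implies (4.3).

On the event of Lemma 4.2, each iteration before the decrease reaches $\Theta$ either ends the run or lowers $\Phi$ by at least $\xi_0\varepsilon^2/L\ge\Theta/q$. So, with conditional probability at least $3/4$, an epoch ends the run or lowers $\Phi$ by at least $\Theta$. This can happen at most $1+\Delta/\Theta$ times, because $\Phi$ never increases. The expected number of epochs is thus at most $\frac43(1+\Delta/\Theta)$. Each costs at most $N+2qb\le9N$, and the final test costs $N$.

For the stated parameters, $qb\le4N$. If $w_1=N^{1/6}$ then $\sqrt b\ge\sqrt N/w_1$, and if $w_1=\sqrt\kappa$ then $b/\kappa\ge\sqrt N/w_1$. Hence $M\ge\sqrt N/w_1$. ∎

### 4.3 Complexity of Algorithm 1

The next lemma is a random-walk argument of the kind used in [6, 3].

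**Lemma 4.3 (Number of epochs).** *Let $0<\bar\Theta\le\xi_0q\varepsilon^2/L$. Suppose that (4.3) holds in every epoch of Algorithm 1 with $\Theta\le\bar\Theta$. Then the expected number of epochs is at most $C(1+\log q+\Delta/\bar\Theta)$.*

*Proof.* By Lemmas 4.1 and 4.2, an epoch with $\Theta\le\bar\Theta$ fails with conditional probability at most $1/4$. If the initial iteration does not end the run, Lemma 4.1 also gives $\xi_0\varepsilon^2/L\le\Theta_0\le\Delta$.

After reducing $\bar\Theta$ by a factor less than two, we may assume that $z=\log_2(\Theta/\bar\Theta)$ is always an integer. At the start of each epoch, let
$$
\Psi=2\,(\Phi-\inf\Phi)/\bar\Theta+|z|,
$$
and set $\Psi=-1$ when the run ends. The changes in $\Psi$ are as follows.

- A success with $z<0$ lowers $|z|$ by one.
- A success with $z\ge0$ raises $|z|$ by one and lowers the first term by at least two.
- A failure with $z>0$ lowers $|z|$ by one.
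- Termination lowers $\Psi$ by at least one.
- A failure with $z\le0$ raises $\Psi$ by at most one.

The last event has conditional probability at most $1/4$, so each epoch lowers $\Psi$ by at least $1/2$ in conditional expectation. Since $\Psi\ge-1$, the expected number of epochs is at most $2(\Psi_0+1)$. Finally, the initial value of $z$ satisfies $-\log_2q\le z\le\Theta_0/\bar\Theta\le\Delta/\bar\Theta$. ∎

**Theorem 4.2 (Rule with $\ell$ sizes).** *Let $w=w_\ell$ or $w=N^{1/(4\ell+2)}$. Algorithm 1 with $\ell$ sizes satisfies*
$$
\boxed{\mathbb ES\le C\big(N\log N+\sqrt N\,w\,K\big).}
$$
*The second choice of $w$ requires no knowledge of $L$ or $\Delta$.*

*Proof.* We have $\mathfrak b(t)\le1+\sqrt Nw+t$. An epoch has fewer than $\sqrt N/w$ updates, whose requests sum to less than $N$. Its batch sizes thus sum to at most $3N$, and it costs at most $7N$.

Let $\Theta\le\bar\Theta:=\xi\sqrt N\varepsilon^2/(wL)$, and consider an update with request $t=N\delta_k/\Theta$. If $t\le\sqrt Nw^{2\ell+1}$, then $b_{k+1}\ge t/w^2$. The first bound in (4.2) gives
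$$
\frac{\|s^k\|^2}{b_{k+1}}\le\frac{4\Lambda w^2\Theta}{\sigma^2\varepsilon^2N}\,\delta_k. \tag{4.4}
$$
Otherwise $\sqrt Nw^{2\ell+1}<t<N$. This forces $w<N^{1/(4\ell+2)}$, so $w^{2\ell}=\kappa$ and $b_{k+1}\ge\sqrt N\kappa/w$. The second bound in (4.2) gives
$$
\frac{\|s^k\|^2}{b_{k+1}}\le\frac{w}{\sigma L\sqrt N}\,\delta_k .
$$
Summing, the left side of (4.3) is at most $(4\Lambda\xi^2/\sigma^2+\xi/\sigma)\varepsilon^2$. By (4.1), Lemma 4.3 applies, and $\Delta/\bar\Theta=wK/(\xi\sqrt N)$. ∎

**Theorem 4.3 (Proportional rule).** *Algorithm 1 with the proportional rule satisfies*
$$
\boxed{\mathbb ES\le C\Big(N\log N+\frac{(\sqrt N\,L_F+L)\,\Delta}{\varepsilon^2}\Big).}
$$

*Proof.* The batch sizes in an epoch sum to at most $2N$. Since $b_{k+1}\ge N\delta_k/\Theta$, inequality (4.4) holds with $w=1$. The left side of (4.3) is therefore at most $4\Lambda L_F^2\Theta^2/(\sigma^2\varepsilon^2N)$. Apply Lemma 4.3 with $\bar\Theta=\xi\varepsilon^2\min\{\sqrt N/L_F,\ N/L\}$. ∎

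**Remark 4.1 (SQCQP steps).** These proofs use only two properties of a step taken in Step 4, namely $\delta_k\ge\Theta/q$ and (4.2). Both can be checked from one merit value. Theorems 4.2 and 4.3 therefore remain valid if any other candidate replaces the step of Step 3 whenever it passes these checks. In particular, the candidate may be an SQCQP step selected by the curvature indicator of [15].

## 5 Worst-Case Problems and Lower Bounds

We construct problems on which the line search takes any prescribed sequence of step lengths and the sampling errors cannot cancel. Prescribing the iterates of a method follows the examples in [5], and revealing one coordinate at a time follows [4].

In this section there are no constraints and $B^k=\omega I$. Thus $d^k=-g^k/\omega$ and $P_k=\|g^k\|^2/\omega$. Put
$$
\gamma=2\varepsilon,\qquad\bar\tau=\frac{64}{(1-\beta)^2},\qquad\mathcal T=\{\kappa\beta^j:j\ge0\}\cap[\bar\tau,\infty),
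$$
and assume throughout that
$$
\kappa\ge\bar\tau,\qquad K\ge32\bar\tau\sqrt N/\beta. \tag{5.1}
$$
For $1\le t\le\min\{\kappa,\sqrt N\}$, let $\langle t\rangle$ be the least element of $\mathcal T$ that is at least $t$. Then
$$
t\le\langle t\rangle\le\bar\tau t/\beta\le K/32 .
$$

### 5.1 Realizing Prescribed Step Lengths

Fix $\tau_1,\dots,\tau_T\in\mathcal T$ with $\sum_i\tau_i\le K/8$. Set $a_i=\tau_i\gamma/L$ and $\bar a=\bar\tau\gamma/L$, so that $\bar a\le a_i$. Define
$$
\zeta(t)=\Big[\Big(1-\frac{(t-1)^2}{(1-\beta)^2}\Big)^+\Big]^2,\qquad
\Xi(t_1,t_2)=t_2\big[(1-t_1^2-t_2^2)^+\big]^2,\qquad\Gamma(t_1,t_2)=t_2-\Xi(t_1,t_2).
$$
These functions are continuously differentiable and have the following properties.

- $0\le\zeta\le1$, $\zeta(1)=1$ and $\zeta'(1)=0$. The function $\zeta$ vanishes outside $(\beta,1/\beta)$, and $\zeta'$ is $8(1-\beta)^{-2}$-Lipschitz.
- $|\Xi|\le1$ and $\nabla\Xi(0,0)=(0,1)$. Both $\Xi$ and $\nabla\Xi$ vanish outside the open unit disc.
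- $\nabla\Xi$ and $\nabla\Gamma$ are $12$-Lipschitz. Indeed, on the disc, $(1-t_1^2-t_2^2)^2$ has gradient norm at most $2$ and Hessian norm at most $8$.

The variable is $x=(u,y_1,\dots,y_T)$, with $u\in\mathbb R^T$ and $y_i\in\mathbb R^N$. The starting point is $x^0=0$. With the convention $u_0=a_0=0$, let
$$
f(u)=-\gamma\sum_{i=1}^T\Big[a_i\,\zeta\Big(\frac{u_i}{a_i}\Big)+\bar a\,\Xi\Big(\frac{u_{i-1}-a_{i-1}}{\bar a},\frac{u_i}{\bar a}\Big)\Big],
$$
$$
F_r(x)=f(u)+\frac L{48}\sum_{i=1}^Ta_i^2\Big[\Gamma\Big(\frac{u_i}{a_i},\frac{y_{ir}}{a_i}\Big)-\frac1N\sum_{r'=1}^N\Gamma\Big(\frac{u_i}{a_i},\frac{y_{ir'}}{a_i}\Big)\Big]. \tag{5.2}
$$
Then $F(x)=f(u)$. Define the nodes $U_i=(a_1,\dots,a_i,0,\dots,0)$ for $0\le i\le T$. We call a step from $u=U_{i-1}$ to $u=U_i$ *crossing $i$*.

**Lemma 5.1 (Realization).** *Problem (5.2) satisfies Assumption 4.1 with $L_F=L$. For every line-search SPIDER method, the following hold until $u=U_T$.*

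1. *Every iterate has $u=U_{i-1}$ for some $i\le T$, and $\|\nabla F\|=2\varepsilon$ there.*
2. *Every nonzero step from $U_{i-1}$ is crossing $i$, and its length lies in $[a_i,a_i/\sqrt\sigma]$.*
3. *Let $I$ be the set of crossings already made in the current epoch whose update used a batch size $b^{(j)}\le N/2$. A nonzero step is possible only if*
$$
\sum_{j\in I}\frac{\tau_j^2}{b^{(j)}}<H:=\frac{2\cdot48^2}{\sigma}. \tag{5.3}
$$

*Proof.* The $\zeta$ terms involve disjoint variables. So do the $\Xi$ terms with odd $i$, and those with even $i$. Hence $\nabla f$ is Lipschitz with constant at most
$$
\frac\gamma{\bar a}\Big(\frac8{(1-\beta)^2}+24\Big)\le\frac L2 .
$$
The summands in (5.2) involve disjoint variables and have $24$-Lipschitz gradients. So each $\nabla F_r$ is $L$-Lipschitz. Also $f(0)=0$, and
$$
f\ge-2\gamma\sum_ia_i=-\frac{8\varepsilon^2}L\sum_i\tau_i\ge-\Delta .
$$

Write $\mathbf e_j$ for coordinate vectors and $\mathbf 1$ for the vector of ones. Consider a point with $u=U_{i-1}$ and $y_j=0$ for all $j\ge i$. The listed properties give
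$$
\nabla_uF_r=-\gamma\mathbf e_i,\qquad
\nabla_{y_j}F_r=\begin{cases}\dfrac{\gamma\tau_j}{48}\Big(\mathbf e_r-\dfrac{\mathbf 1}N\Big),&j<i,\\[2mm]0,&j\ge i.\end{cases} \tag{5.4}
$$
These values do not depend on $y_1,\dots,y_{i-1}$.

We show by induction that every iterate has this form, and that its error $e^k$ is supported on the blocks $y_j$ with $j<i$. This holds at $k=0$. Suppose it holds at iteration $k$. A trial step changes $u$ by $t\mathbf e_i$, where $t=\alpha\kappa\gamma/L$, and leaves $y_j=0$ for $j\ge i$. The test (2.3) reads
$$
\gamma a_i\zeta(t/a_i)+\gamma t\big[(1-t^2/\bar a^2)^+\big]^2\ \ge\ \sigma t\|g^k\|^2/\gamma. \tag{5.5}
$$
Since $\tau_i\in\mathcal T$, the trial values of $t$ include $a_i$, and every other trial value lies outside $(\beta a_i,a_i/\beta)$. The left side of (5.5) is therefore zero at the trial values $t>a_i$. It equals $\gamma t$ at $t=a_i$, and it is at most $\gamma t$ at the trial values $t<a_i$.

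Consequently, if $\sigma\|g^k\|^2\le\gamma^2$, the first acceptable trial step is crossing $i$. Otherwise no trial step is acceptable. The crossing has length $a_i\|g^k\|/\gamma\in[a_i,a_i/\sqrt\sigma]$.

By (5.4), an update after crossing $i<T$ changes the error only in block $y_i$. That block becomes
$$
\frac{\gamma\tau_i}{48}\Big(v-\frac{\mathbf 1}N\Big),
$$
where $v$ is the vector of relative frequencies in the batch. A refresh sets the whole error to zero. This completes the induction and proves statements 1 and 2.

The probability vector $v$ has at most $b^{(i)}$ nonzero entries. If $b^{(i)}\le N/2$, then
$$
\|v-\mathbf 1/N\|^2=\|v\|^2-\frac1N\ge\frac1{b^{(i)}}-\frac1N\ge\frac1{2b^{(i)}} .
$$
The blocks are orthogonal. So if (5.3) fails, then $\|e^k\|^2\ge\gamma^2/\sigma$, and $\sigma\|g^k\|^2=\sigma(\gamma^2+\|e^k\|^2)>\gamma^2$. This proves statement 3. ∎

### 5.2 The Cost of a Crossing

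A crossing is paid for either by a large batch or by an earlier refresh. The function
$$
\pi(b,\tau)=\max\big\{b,\ \min\{N,\ N\tau^2/b\}\big\}
$$
accounts for both. Note that $\pi(b,\tau)\le\pi(N,\tau)=N$ for $b\le N$.

Every iteration has positive cost, so $S=\infty$ if $U_T$ is never reached. Otherwise, let $k_i$ be the first iteration with $u=U_{i-1}$. For $i<T$, put $\hat b_i=N$ if $g^{k_i+1}$ is a refresh, and $\hat b_i=b_{k_i+1}$ if it is an update.

**Lemma 5.2 (Charging).** *On every sample path that reaches $U_T$,*
$$
(H+3)\,S\ge\sum_{i=1}^{T-1}\pi(\hat b_i,\tau_i).
$$

*Proof.* The iterations $k_i$ are distinct, so $\sum_i\hat b_i\le S$. If $\hat b_i>N/2$, then $\pi(\hat b_i,\tau_i)\le2\hat b_i$. If $\hat b_i\le N/2$, then iteration $k_i$ is crossing $i$ followed by an update, and
$$
\pi(\hat b_i,\tau_i)\le\hat b_i+N\min\{1,\tau_i^2/\hat b_i\}.
$$
Within one epoch, the minima belonging to crossings of this second kind sum to at most $H+1$. This follows by applying (5.3) just before the last such crossing. There are at most $S/N$ epochs, so the total is at most $2S+(H+1)S$. ∎

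We will use the following special case. Let $1\le t\le\min\{\kappa,\sqrt N\}$, and take all $\tau_i=\langle t\rangle$ and $T=\lfloor K/(8\langle t\rangle)\rfloor$. Then $T-1\ge K/(16\langle t\rangle)$. We call this the *uniform problem with parameter $t$*. On it,
$$
\pi(\hat b_i,\langle t\rangle)\ge\pi_0\ \text{ for all }i<T\quad\Longrightarrow\quad S\ge C^{-1}K\pi_0/t. \tag{5.6}
$$

### 5.3 Matching Lower Bounds

**Theorem 5.1 (Predictable methods).** *For every predictable method there is a problem of the form (5.2), possibly with additional unused variables, on which*
$$
\boxed{\mathbb ES\ge C^{-1}\min\{\sqrt{\kappa N},N^{2/3}\}\,K.}
$$

*Proof.* We average over random problems, as in Yao's principle [7]. Write $w=w_1$, so that $w^2\le\kappa$ and $w^3\le\sqrt N$. Draw $\tau_1,\tau_2,\dots$ independently, equal to $\langle w^2\rangle$ with probability $w^{-2}$ and to $\langle1\rangle$ otherwise. Then $\mathbb E\tau_1\le2\bar\tau/\beta$.

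Let $T$ be the largest index with $\sum_{i\le T}\tau_i\le K/8$. Add unused variables so that the finitely many resulting problems have the same dimension. We may assume that $S<\infty$ almost surely on each of them.

Let $E_i$ be the event $\sum_{j<i}\tau_j\le K/16$. Since every $\tau_j\le K/32$, this event implies $i\le T-1$. Moreover, $\sum_i\tau_i1_{E_i}>K/16$, and $\tau_i$ is independent of $E_i$. Taking expectations,
$$
\sum_i\mathbb P(E_i)\ge\frac{K}{16\,\mathbb E\tau_1}\ge\frac{\beta K}{32\bar\tau}.
$$

On $E_i$, equations (5.4) and (5.5) show that all gradients and merit values seen before the search of iteration $k_i$ depend only on $\tau_1,\dots,\tau_{i-1}$ and on the method's own randomness. The batch size $b$ fixed for that iteration is therefore chosen independently of $\tau_i$. Whether or not the method then refreshes, $\pi(\hat b_i,\tau_i)\ge\pi(b,\tau_i)$.

If $b\ge\sqrt Nw$, then $\pi(b,\tau_i)\ge\sqrt Nw$. If $b<\sqrt Nw$, then with conditional probability at least $w^{-2}$ we have $\tau_i\ge w^2$, in which case
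$$
\pi(b,\tau_i)\ge\min\{N,\sqrt Nw^3\}=\sqrt Nw^3 .
$$
In both cases the conditional expectation of $\pi(b,\tau_i)$ is at least $\sqrt Nw$. Lemma 5.2 now gives
$$
(H+3)\,\mathbb ES\ge\sqrt Nw\sum_i\mathbb P(E_i)\ge C^{-1}\sqrt NwK .
$$
At least one of the problems has expected cost no smaller than this average. ∎

**Theorem 5.2 (Methods with $\ell$ sizes).** *For every method that uses $\ell$ sizes there is a uniform problem on which, on every sample path,*
$$
\boxed{S\ge C^{-1}\sqrt N\,w_\ell\,K.}
$$
*On the uniform problem with parameter $1$, every line-search SPIDER method has $S\ge C^{-1}\sqrt NK$.*

*Proof.* Write $w=w_\ell$. The $\ell+1$ open intervals
$$
\big(\sqrt Nw^{2j-1},\ \sqrt Nw^{2j+1}\big),\qquad j=0,\dots,\ell,
$$
are disjoint, so one of them contains none of the $\ell$ sizes. For that $j$, put $t=w^{2j}$ and $\pi_0=\sqrt Nw^{2j+1}$. The definition of $w_\ell$ gives $t\le\min\{\kappa,\sqrt N\}$ and $\pi_0\le N$.

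Each $\hat b_i$ is either at least $\pi_0$ or at most $\sqrt Nw^{2j-1}$. In the second case $Nt^2/\hat b_i\ge\pi_0$. Hence $\pi(\hat b_i,\langle t\rangle)\ge\pi_0$ in both cases, and (5.6) proves the first claim.

The second claim follows from (5.6) and $\pi(b,\langle1\rangle)\ge\max\{b,N/b\}\ge\sqrt N$. ∎

**Theorem 5.3 (Periodic method).** *For every $b$ and $q$ there is a uniform problem on which the periodic method has $S\ge C^{-1}NK/M$, where $M=\min\{q,\max\{\sqrt b,b/\kappa\}\}$.*

*Proof.* The uniform problem with parameter $1$ requires at least $C^{-1}K$ crossings, and an epoch contains at most $q$ of them. So $S\ge C^{-1}NK/q$ on that problem.

Next take $t=\min\{\kappa,\sqrt b\}$. Since $\hat b_i\in\{b,N\}$, we have $\pi(\hat b_i,\langle t\rangle)\ge Nt^2/b$. By (5.6),
$$
S\ge\frac{NKt}{Cb}=\frac{NK}{C\max\{\sqrt b,b/\kappa\}}
$$
on the uniform problem with parameter $t$. One of these two problems gives the claim. ∎

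Theorems 4.1 and 5.3 give the first row of the table in Section 1. Theorems 4.1 and 5.1 give the second row, Theorems 4.2 and 5.2 the third, and Theorems 4.3 and 5.2 the fourth.

The last result shows that reacting to the step is not enough in itself. The variance of an update suggests a batch proportional to $\|s^k\|^2$, and this rule does not improve the exponent $2/3$.

**Corollary 5.1 (Squared-length rules).** *Let $\kappa\ge N^{1/3}$. Suppose that a method uses*
$$
b_{k+1}=\min\big\{N,\ \lceil A\,(L\|s^k\|/\gamma)^2\rceil\big\},
$$
*where $A>0$ depends only on the problem constants. Then $S\ge C^{-1}N^{2/3}K$ on some uniform problem, whatever the refresh policy.*

*Proof.* If $A\le N^{1/3}$, take $t=1$. By statement 2 of Lemma 5.1, every update has batch size at most $CN^{1/3}$. Hence $\pi(\hat b_i,\langle1\rangle)\ge C^{-1}N^{2/3}$.

If $A>N^{1/3}$, take $t=N^{1/3}$. Then every $\hat b_i$ equals $N$, so $\pi(\hat b_i,\langle t\rangle)=N$. In both cases (5.6) gives the claim. ∎

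## 6 Conclusions

We determined the worst-case sample-gradient complexity of SPIDER under Armijo backtracking on an exact merit function. A long accepted step lowers the merit function in proportion to its length, but it adds variance in proportion to its squared length. A batch size fixed in advance cannot suit both short and long steps, and the best resulting exponent of $N$ is $2/3$. Choosing among $\ell$ sizes after the search gives the exponent $(\ell+1)/(2\ell+1)$, and sampling in proportion to the merit decrease gives $1/2$.

Two questions remain open. One is whether the lower bounds hold along the iterates of the damped BFGS update in [15]. The other is which exponents arise on convex problems.
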